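\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BL}{\mathbb{L}}
\newcommand{\BH}{\mathbb{H}}
\newcommand{\BU}{\mathbb{U}}
\newcommand{\BA}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ve}{\mathbf{v}_{\mathrm e}}
\newcommand{\Pe}{\Phi^{\mathrm e}}
\newcommand{\Uad}{\mathbb{U}^{\mathrm{ad}}}

\begin{document}
\title{A short proof of local well-posedness for the boundary-controlled semilinear Euler system on a gas network started at a steady state}
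\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bongarti and Hinterm\"uller considered the isothermal semilinear Euler system on a tree of pipelines, started at a steady state and driven by compatible $H^2$ boundary controls that stay uniformly close to their steady values. They proved that, for a short time, it has a unique classical solution within given box constraints around the steady state. A short and self-contained proof of this theorem is presented. For a short time the controls reach no junction, and near each boundary vertex a reflection turns the system into one scalar transport equation on the line. A single contraction estimate for that equation yields existence, regularity and Lipschitz dependence on the controls. The existence time is explicit and independent of the $H^2$ bound on the controls; it is at most half the acoustic travel time of the shortest pipe. The existence of optimal controls on the same time interval follows.
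\end{abstract}

\noindent{\bf Keywords:} gas networks, isothermal Euler equation, boundary control, state constraints, finite speed of propagation, method of reflection

\section{Introduction}

This paper is about the state equation of a boundary control problem for gas pipelines. We first describe it for one pipe $(0,L)$. The pressure $p>0$ and the flux $q$ obey
\begin{equation}\label{one}
p_t+c^2q_x=0,\qquad q_t+p_x=-\gamma p-\beta\frac{q|q|}{p},\qquad p(t,0)=\Phi_1(t),\quad q(t,L)=\Phi_2(t).
\end{equation}
Here $c$ is the speed of sound, $\gamma$ and $\beta$ account for gravity and friction, and $\Phi_1,\Phi_2$ are the controls. The flow is steady at $t=0$, and $(p,q)$ has to remain in a given rectangle on which $p$ is positive. In a network, copies of these equations are coupled at the junctions by the Kirchhoff law and by the continuity of the pressure.

The main theorem of Bongarti and Hinterm\"uller \cite[Theorem 3.5]{BH} provides a unique constrained classical solution on a time interval common to all admissible controls. These are bounded in $H^2$, but their distance from the steady values has to be small only in the uniform norm. The proof \cite[Section 4]{BH} constructs a semigroup on the network, lifts the boundary data, and derives Lipschitz estimates for the friction term and for its derivatives in $t$ and $x$. It then sets up an iteration, bounds the lifespans of the iterates from below by interpolation, and proves convergence in two successive norms.

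Related existence results rely on characteristics. Hinterm\"uller and Strogies \cite{HS} obtain broad solutions on networks. Gugat, Habermann, Hinterm\"uller and Huber \cite{GHHH} obtain continuous solutions of a semilinear pipeline model under state constraints, and Gugat and Ulbrich \cite{GU} obtain Lipschitz solutions of the quasilinear system. Closest in method to the present paper is the work of Gugat, Giesselmann and Kunkel \cite[Theorem 1]{GGK}. For a similar semilinear model they run a contraction in $L^\infty$ for all Riemann invariants of the network, following characteristics through the junctions. An $H^1$ version, for data that are small in $H^1$, is stated in \cite[Remark 2]{GGK}.

We prove the theorem of \cite{BH} in full by means of two simplifications.
\begin{itemize}
\item[(i)] \emph{The network drops out of the existence proof.} Since the initial state is steady, nothing changes at distance more than $ct$ from the boundary. For small $t$ the junction conditions therefore hold automatically. Near a boundary vertex we place the two Riemann invariants on the two halves of the real line. This gives one scalar equation, of the same form at entries and exits, and the control becomes the jump of the unknown at the origin.
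\item[(ii)] \emph{One estimate gives both existence and regularity.} The scalar equation is solved by a contraction. Applied to a control and its delay, the same estimate bounds the time derivative. No derivative of the friction term is estimated, and no interpolation is needed.
\end{itemize}
The tools are classical; our contribution is the reduction in (i) and the short proof it allows. Reflection and finite speed of propagation belong to d'Alembert's solution of the wave equation. The Riemann invariants of the deviation from a steady state are used for \eqref{one} by Zuyev and Benner \cite[Section 2.3]{ZB}. The delay argument in (ii) is a standard route to regularity for evolution equations with a Lipschitz nonlinearity \cite[Section 6.1]{P}. For uniqueness we use the usual energy identity, whose cancellation at the junctions also appears in \cite[Theorem 4.1]{BH}. These arguments are all carried out below, and no result of \cite{BH} is used.

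Section \ref{setting} describes the network model, and Section \ref{results} states and discusses the results. The theorem is proved in Section \ref{proof}. Section \ref{control} deduces the existence of optimal controls.

\section{The semilinear Euler system on a network}\label{setting}

Consider a finite directed graph with edges $e_1,\dots,e_m$. The edge $e_k$ is a pipe $[0,L_k]$ of diameter $D_k>0$ that runs from a vertex $0_k$ to a different vertex $l_k$. Put $\xi_k(0_k)=-1$, $\xi_k(l_k)=1$, and $\xi_k=0$ at all other vertices. A vertex that lies on exactly one pipe $e_k$ is a \emph{boundary vertex}: an \emph{entry} if it is $0_k$, an \emph{exit} if it is $l_k$. The remaining vertices are \emph{junctions}.

The state is $\bv=(\bv^k)_{k=1}^m$ with $\bv^k=(p^k,q^k)$. Given constants $c>0$ and $\beta_k,\gamma_k\in\BR$, the equations on $e_k$ are
\begin{equation}\label{pde}
p^k_t+c^2q^k_x=0,\qquad q^k_t+p^k_x=G_k(p^k,q^k),\qquad G_k(p,q)\coloneqq-\gamma_kp-\beta_k\frac{q|q|}{p}.
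\end{equation}
At each junction $\nu$ we require
\begin{equation}\label{junction}
\sum_{k=1}^m\xi_k(\nu)D_k^2q^k(t,\nu)=0,\qquad p^j(t,\nu)=p^k(t,\nu)\ \text{ whenever $e_j$ and $e_k$ meet at $\nu$}.
\end{equation}
A control $\Phi=(\Phi_\nu)$ has one component for each boundary vertex, and it acts through
\begin{equation}\label{bc}
p^k(t,0)=\Phi_\nu(t)\ \text{ at an entry }\nu=0_k,\qquad q^k(t,L_k)=\Phi_\nu(t)\ \text{ at an exit }\nu=l_k.
\end{equation}
A \emph{steady state} $\ve$ is a time-independent solution of \eqref{pde} and \eqref{junction} that is $C^1$ and has positive pressure on each closed pipe. We fix one, and write $\Pe$ for its boundary values in \eqref{bc}.

\medskip
{\bf Notation.} Let $\BL^2=\prod_kL^2(0,L_k)^2$ and $\BH^1=\prod_kH^1(0,L_k)^2$, and set
\[
\|\bv\|_{\BL^2}^2=\sum_{k=1}^mD_k^2\int_0^{L_k}\big(|p^k|^2+c^2|q^k|^2\big)\,dx,\qquad
\bX_T=C([0,T];\BH^1)\cap C^1([0,T];\BL^2).
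\]
Elements of $\bX_T$ are continuous in $(t,x)$ on each closed pipe. The symbol $\|\cdot\|_T$ denotes the norm of $C([0,T];\BL^2)$ and, for scalar functions on the line, that of $C([0,T];L^2(\BR))$. For a compact set $\cK\subset\BR^{2m}$ and constants $\kappa_t,\kappa_x>0$, let
\[
\bX_T^{\cK}=\{\bv\in\bX_T:\ \bv\text{ takes values in }\cK,\ \|\bv_t\|_T\leqslant\kappa_t,\ \|\bv_x\|_T\leqslant\kappa_x\}.
\]
On $\BR^2$ we use the norm $|(p,q)|_c=\max\{|p|,c|q|\}$.

\section{Main results and discussion}\label{results}

We begin with the state constraints, the controls and the notion of solution.

\begin{definition}
A set $\cK=\prod_k\cK_k\subset\BR^{2m}$ is {\bf suitable} if each $\cK_k$ is a compact rectangle in $(0,\infty)\times\BR$ whose interior contains $\ve^k([0,L_k])$.
\end{definition}

The curves $\ve^k([0,L_k])$ are compact, and $G_k$ is locally Lipschitz on $\{p>0\}$. Hence, for a suitable $\cK$, we can fix $r,\Lambda>0$ such that for all $k$ and $x\in[0,L_k]$
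\begin{gather}
|\omega-\ve^k(x)|_c\leqslant r\ \Longrightarrow\ \omega\in\cK_k,\label{r}\\
c\,|G_k(\omega)-G_k(\tilde\omega)|\leqslant\Lambda|\omega-\tilde\omega|_c\qquad(\omega,\tilde\omega\in\cK_k).\label{Lambda}
\end{gather}

\begin{definition}
Fix a horizon $T_0>0$ and constants $\eta,\kappa_\BU>0$. The set $\Uad$ of {\bf admissible controls} consists of all $\Phi$ with components in $H^2(0,T_0)$ such that
\[
\Phi(0)=\Pe,\qquad\|\Phi-\Pe\|_{H^2(0,T_0)}\leqslant\eta,\qquad\max_\nu\|\Phi_\nu-\Pe_\nu\|_{C([0,T_0])}\leqslant\kappa_\BU .
\]
\end{definition}

\begin{definition}
A {\bf classical solution} on $[0,T]$ is a function $\bv\in\bX_T$ with positive pressure and $\bv(0)=\ve$ that satisfies \eqref{pde}--\eqref{bc} for every $t\in[0,T]$, with \eqref{pde} understood in $\BL^2$.
\end{definition}

\begin{remark}\label{lifting}
In \cite{BH} the same notion is expressed through $\bu=\bv-\BB_1\Phi$, where
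\[
(\BB_1\Phi)^k=\big((1-x/L_k)\Phi_{0_k},\ (x/L_k)\Phi_{l_k}\big),\qquad\Phi_\nu\coloneqq0\text{ at junctions}.
\]
On $e_k$ put $\BA(p,q)=(-c^2q_x,-p_x)$, $\BP(p,q)=(0,-\gamma_kp)$ and $\BF(p,q)=(0,-\beta_kq|q|/p)$. Let $\mathcal D(\BA)$ be the subspace of $\BH^1$ given by \eqref{junction} and by \eqref{bc} with zero data. Let $\BB\Phi=(\BA+\BP)\BB_1\Phi-\BB_1\Phi'$, with $\BA$ acting as a differential expression. The function $\BB_1\Phi$ lies in $C^1([0,T];\BH^1)$, satisfies \eqref{bc} and vanishes at the junctions. By substitution, $\bv$ is therefore a classical solution exactly when $\bu\in C([0,T];\mathcal D(\BA))\cap C^1([0,T];\BL^2)$ and
\begin{equation}\label{abs}
\bu_t=(\BA+\BP)\bu+\BB\Phi+\BF(\bv),\qquad\bu(0)=\ve-\BB_1\Pe ,
\end{equation}
the pressure of $\bv$ being positive. This is problem (3.17) of \cite{BH}.
\end{remark}

\begin{theorem}[\bf Well-posedness of the state system]\label{main}
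Let $\ve$ be a steady state and let $\cK$ be suitable.
\begin{itemize}
\item[\bf(i)] Assume that $\kappa\coloneqq\max\{1,c\}\,\kappa_\BU<r$, and let
\begin{equation}\label{time}
0<T\leqslant\min\Big\{T_0,\ \frac{\min_kL_k}{2c},\ \frac{r-\kappa}{2\Lambda r}\Big\}.
\end{equation}
For every $\Phi\in\Uad$ there is exactly one classical solution $\bv=\bv(\Phi)$ on $[0,T]$ with values in $\cK$. With a constant $C$ that depends only on $c$ and $\max_kD_k$,
\begin{align}
\|\bv_t\|_T+\|(\bv-\ve)_x\|_T&\leqslant C\|\Phi'\|_{L^2(0,T)},\label{der}\\
\|\bv(\Phi)-\bv(\Psi)\|_T&\leqslant C\|\Phi-\Psi\|_{L^2(0,T)}\qquad(\Psi\in\Uad).\label{lip}
\end{align}
In particular, $\bv\in\bX_T^\cK$ if $\kappa_t\geqslant C\eta$ and $\kappa_x\geqslant\|\partial_x\ve\|_{\BL^2}+C\eta$.
\item[\bf(ii)] Let instead $\kappa_\BU>0$, $\kappa_t>0$ and $\kappa_x>\|\partial_x\ve\|_{\BL^2}$ be arbitrary. Then existence, uniqueness, \eqref{der}, \eqref{lip} and $\bv\in\bX_T^\cK$ hold for all $\Phi\in\Uad$ with a common time $T>0$, which may now depend also on $\eta$, $\kappa_t$ and $\kappa_x$.
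\end{itemize}
In both cases $\bu=\bv-\BB_1\Phi$ is a classical solution of \eqref{abs}.
\end{theorem}

Part (i) contains \cite[Theorem 3.5]{BH}, with an explicit smallness condition on $\kappa_\BU$ and, for the given network and horizon, an explicit time $T=T(\kappa_\BU,\cK,\ve)$. The constants $\kappa_t,\kappa_x$ are left unspecified in \cite{BH}, and part (ii) shows that they may also be prescribed in advance. (No solution lies in $\bX_T^\cK$ when $\kappa_x<\|\partial_x\ve\|_{\BL^2}$.) The set $\cK\subset\BR^{2m}$ is printed in \cite[Definition 3.1]{BH} as a union of the planar sets $\cK_k$; we read it as their product. Some hypotheses of \cite{BH} are not needed here: the graph may have cycles, the steady flux may have either sign, and the rectangles need no minimal width.

Like the theorem of \cite{BH}, ours is local in time and starts from a steady state. The proof uses both facts, and it gives no information about times at which a signal has crossed a junction.

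Estimate \eqref{lip} also gives the existence of optimal controls, as in \cite[Theorem 3.7]{BH}, without any use of weak solutions.

\begin{corollary}[\bf Existence of optimal controls]\label{opt}
In the setting of either part of Theorem \ref{main}, let $\mathbb K$ be a suitable set, $\bv_d\in L^2(0,T;\BL^2)$ and $\mu>0$. Then
\[
J(\Phi)=\frac12\|\bv(\Phi)-\bv_d\|^2_{L^2(0,T;\BL^2)}+\frac\mu2\|\Phi-\Pe\|^2_{H^2(0,T_0)}
\]
attains its minimum over those $\Phi\in\Uad$ for which $\bv(\Phi)$ takes values in $\mathbb K$.
\end{corollary}

\section{Local well-posedness of the state system}\label{proof}

We first solve a scalar transport equation with a prescribed jump at the origin, with a given source and then with a nonlinear one. Afterwards we attach one such solution to each boundary vertex. In the two scalar steps, functions of time are extended by zero to $t<0$.

\subsection{Linear analysis}

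For $g\in L^2(0,T)$ and $h\in L^1(0,T;L^2(\BR))$ define
\[
\Gamma(g,h)(t,y)=g(t-y)\mathbf 1_{\{y>0\}}+\int_0^th(t-s,y-s)\,ds,\qquad 0\leqslant t\leqslant T,\ y\in\BR .
\]
The map $\Gamma$ is linear and commutes with the delays $t\mapsto t-\delta$, $\delta>0$. Translations are isometric and strongly continuous on $L^2(\BR)$, so $\Gamma(g,h)\in C([0,T];L^2(\BR))$ and
\begin{equation}\label{Gamma}
\|\Gamma(g,h)\|_T\leqslant\|g\|_{L^2(0,T)}+\|h\|_{L^1(0,T;L^2(\BR))}.
\end{equation}
We call $w$ \emph{regular} if it belongs to $C([0,T];H^1)\cap C^1([0,T];L^2)$ on each of the half-lines $y>0$ and $y<0$. In that case $w_y$ denotes the derivative on these half-lines.

\begin{lemma}\label{linear}
Let $g\in H^1(0,T)$, let $h:[0,T]\to L^2(\BR)$ be Lipschitz, and assume $g(0)=0$ and $h(0)=0$. Then $w=\Gamma(g,h)$ is regular, and
\begin{equation}\label{transport}
w_t+w_y=h\quad(y\neq0),\qquad w(t,0+)-w(t,0-)=g(t).
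\end{equation}
\end{lemma}

\begin{proof}
The function $\Gamma(g,0)$ vanishes for $y<0$, and for $y>0$ it is the translate $g(t-y)$ of an $H^1$ function. So it is regular and satisfies \eqref{transport} with zero source.

Now let $z=\Gamma(0,h)$. A Lipschitz function with values in a Hilbert space is an indefinite integral of a bounded measurable function \cite[Section 1.4]{CH}. Thus $h(t)=\int_0^th'(s)\,ds$, and Fubini's theorem gives $z(t)=\int_0^t\Gamma(0,h')(s)\,ds$. Hence $z\in C^1([0,T];L^2(\BR))$. For $\chi\in C_c^\infty(\BR)$, differentiation of the identity $(z(t),\chi)=\int_0^t(h(s),\chi(\cdot+t-s))\,ds$ between $L^2$ inner products gives $(z_t,\chi)=(h,\chi)+(z,\chi')$. This means that $z_y=h-z_t$ on all of $\BR$. Consequently $z\in C([0,T];H^1(\BR))$, and $z$ has no jump at the origin.
\end{proof}

\subsection{Semilinear analysis}

Let $\kappa$ and $T$ be as in Theorem \ref{main}(i). By \eqref{time},
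\begin{equation}\label{small}
\Lambda T\leqslant\tfrac12,\qquad\kappa+\Lambda rT\leqslant r.
\end{equation}
Write $\varphi^\sharp(y)=|\varphi(y)|+|\varphi(-y)|$ and $B=\{\varphi\in L^2(\BR):\varphi^\sharp\leqslant r\text{ a.e.}\}$. The set
\[
W=\{w\in C([0,T];L^2(\BR)):\ \text{for all $t$, }w(t)\in B\text{ and }w(t,y)=0\text{ for a.e. }|y|>t\}
\]
is nonempty and closed in $C([0,T];L^2(\BR))$. By an \emph{input} we mean a function $g\in H^1(0,T)$ with $g(0)=0$ and $|g|\leqslant\kappa$.

\begin{lemma}\label{scalar}
Let $F:B\to L^2(\BR)$ satisfy
\begin{equation}\label{F}
F(0)=0,\qquad|F(\varphi)-F(\psi)|\leqslant\tfrac\Lambda2\,(\varphi-\psi)^\sharp\quad\text{a.e.}\qquad(\varphi,\psi\in B).
\end{equation}
For each input $g$, the equation $w=\Gamma(g,F(w))$ has a unique solution $w\in W$. It is regular and satisfies \eqref{transport} with $h=F(w)$. If $\tilde w$ is the solution for another input $\tilde g$, then
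\begin{equation}\label{west}
\|w-\tilde w\|_T\leqslant2\|g-\tilde g\|_{L^2(0,T)},\qquad
\|w_t\|_T\leqslant2\|g'\|_{L^2(0,T)},\qquad\|w_y\|_T\leqslant3\|g'\|_{L^2(0,T)}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{F}, the map $F$ is $\Lambda$-Lipschitz for the norm of $L^2(\BR)$. Let $w\in W$ and $h=F(w)$. Again by \eqref{F}, we have $|h|\leqslant\Lambda r/2$, and $h(t,y)=0$ for $|y|>t$. If $|y|>t$ and $0\leqslant s\leqslant t$, then $|y-s|>t-s$. Hence $\Gamma(g,h)$ also vanishes for $|y|>t$. Since its first term is supported in $y\geqslant0$,
\[
\Gamma(g,h)(t)^\sharp\leqslant\kappa+2T\cdot\Lambda r/2\leqslant r.
\]
Thus $\Gamma(g,F(w))\in W$. For any $w,\tilde w\in W$ and inputs $g,\tilde g$, \eqref{Gamma} and \eqref{small} give
\begin{equation}\label{contraction}
\|\Gamma(g,F(w))-\Gamma(\tilde g,F(\tilde w))\|_T\leqslant\|g-\tilde g\|_{L^2(0,T)}+\tfrac12\|w-\tilde w\|_T .
\end{equation}
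Banach's fixed point theorem provides the unique solution, and \eqref{contraction} gives the first bound in \eqref{west}.

Let $w$ be the solution for $g$, and let $\delta>0$. Since $F(0)=0$ and $\Gamma$ commutes with delays, $w(\cdot-\delta)\in W$ is the solution for the input $g(\cdot-\delta)$. The bound just proved yields
\[
\|w-w(\cdot-\delta)\|_T\leqslant2\|g-g(\cdot-\delta)\|_{L^2(0,T)}\leqslant2\delta\|g'\|_{L^2(0,T)}.
\]
So $w$ and $h=F(w)$ are Lipschitz in time, with $h(0)=0$, and Lemma \ref{linear} applies. The last display also gives the bound for $w_t$. The bound for $w_y=h-w_t$ follows, because $\|h\|_T\leqslant\Lambda\|w\|_T\leqslant\Lambda T\|w_t\|_T\leqslant\frac12\|w_t\|_T$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Steps 1 to 3 prove part (i), and Step 4 proves part (ii). The assertion about $\bu$ then follows from Remark \ref{lifting}.

\medskip
\emph{Step 1: one boundary vertex.} Put $N_k(d)=G_k(\ve^k+d)-G_k(\ve^k)$. Since $\ve$ is steady, $\ve^k+(P,Q)$ solves \eqref{pde} if and only if
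\begin{equation}\label{dev}
P_t+c^2Q_x=0,\qquad Q_t+P_x=N_k(P,Q).
\end{equation}
Let $\nu$ be a boundary vertex on $e_k$. We parametrize $e_k$ by the travel time $y\in(0,L_k/c)$ from $\nu$, and we define a sign $\sigma$ and an input $g$ by
\[
\begin{array}{llll}
\sigma=1,& x=cy,& g=\Phi_\nu-\Pe_\nu&\text{if $\nu$ is an entry},\\[1mm]
\sigma=-1,& x=L_k-cy,& g=c\,(\Phi_\nu-\Pe_\nu)&\text{if $\nu$ is an exit}.
\end{array}
\]
In both cases $c\,\partial_x=\sigma\partial_y$. A function $\varphi\in L^2(\BR)$ is folded into a pair $R\varphi=(P,Q)$ on $e_k$ by
\begin{equation}\label{fold}
P(x)=\sigma\varphi(y)-\varphi(-y),\qquad cQ(x)=\varphi(y)+\sigma\varphi(-y).
\end{equation}
The map $R$ is linear and $|R\varphi(x)|_c\leqslant\varphi^\sharp(y)$. By \eqref{r}, $\ve^k+R\varphi$ therefore takes values in $\cK_k$ a.e.\ when $\varphi\in B$. For such $\varphi$ set
\[
F(\varphi)(y)=\tfrac c2\,N_k(R\varphi)(x),\qquad F(\varphi)(-y)=\sigma F(\varphi)(y)\qquad(0<y<L_k/c),
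\]
and $F(\varphi)(y)=0$ for $|y|\geqslant L_k/c$. Then \eqref{Lambda} implies \eqref{F}.

Let $w$ be the solution from Lemma \ref{scalar}, let $h=F(w)$, and let $d_\nu=(P,Q)=Rw$, extended by zero to the other pipes. Since $w$ is regular, $d_\nu\in\bX_T$. From \eqref{fold} and \eqref{transport} we get
\[
P_t+c^2Q_x=\sigma h(t,y)-h(t,-y)=0,\qquad
c\,(Q_t+P_x)=h(t,y)+\sigma h(t,-y)=c\,N_k(P,Q),
\]
which is \eqref{dev}. At $\nu$, the jump $w(t,0+)-w(t,0-)=g(t)$ equals $P$ if $\sigma=1$ and $cQ$ if $\sigma=-1$. Hence $\ve+d_\nu$ satisfies \eqref{bc} at $\nu$.

\medskip
\emph{Step 2: the network.} Summing over the boundary vertices, define
\[
\bv=\ve+\sum_\nu d_\nu\in\bX_T .
\]
As $w\in W$, the continuous function $d_\nu(t)$ can be nonzero only at distance less than $ct\leqslant L_k/2$ from $\nu$. In particular $\bv(0)=\ve$. At each point at most one $d_\nu$ is nonzero, and $N_k(0)=0$, so the sum solves \eqref{dev} on every pipe and $\bv$ takes values in $\cK$. Each $d_\nu$ vanishes at all vertices other than $\nu$. Hence $\bv$ satisfies \eqref{bc}, and it inherits \eqref{junction} from $\ve$. Thus $\bv$ is a classical solution.

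By \eqref{fold}, we have $\|R\varphi\|_{\BL^2}^2\leqslant2cD_k^2\|\varphi\|_{L^2(\BR)}^2$. Likewise $\|\partial_xR\varphi\|_{\BL^2}^2\leqslant2c^{-1}D_k^2\|\varphi_y\|_{L^2(\BR)}^2$ if $\varphi$ is $H^1$ on both half-lines. Squaring \eqref{west} and summing over $\nu$ now gives \eqref{der} and \eqref{lip}.

\medskip
\emph{Step 3: uniqueness.} Let $\bv,\tilde\bv$ be any two classical solutions with values in $\cK$ and the same control. Write $\bv-\tilde\bv=(P^k,Q^k)_k$ and $E(t)=\|\bv(t)-\tilde\bv(t)\|_{\BL^2}^2$. By \eqref{pde},
\[
\frac12E'=-c^2\sum_\nu\sum_k\xi_k(\nu)D_k^2\,(P^kQ^k)(t,\nu)
+c^2\sum_kD_k^2\int_0^{L_k}Q^k\big(G_k(\bv^k)-G_k(\tilde\bv^k)\big)\,dx,
\]
where $\nu$ runs over all vertices. At a boundary vertex, $P^k$ or $Q^k$ is zero. At a junction, $P^k$ does not depend on $k$, so the inner sum vanishes by the Kirchhoff law. By \eqref{Lambda}, the last term is at most $\Lambda E$. Since $E(0)=0$, we conclude that $E\equiv0$.

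\medskip
\emph{Step 4: arbitrary constants.} The embedding $H^2(0,T_0)\subset C^1([0,T_0])$ gives a constant $M=M(\eta,T_0)$ with $|\Phi'|\leqslant M$ for all $\Phi\in\Uad$. Hence $|\Phi-\Pe|\leqslant MT$ on $[0,T]$, and $\|\Phi'\|_{L^2(0,T)}\leqslant M\sqrt T$. For small $T$, part (i) therefore applies to the restrictions of all these controls to $[0,T]$, with horizon $T$ and $\kappa=r/2$. If in addition $CM\sqrt T\leqslant\min\{\kappa_t,\ \kappa_x-\|\partial_x\ve\|_{\BL^2}\}$, then \eqref{der} shows that $\bv\in\bX_T^\cK$. \qed

\section{Optimal control problem}\label{control}

\begin{proof}[Proof of Corollary \ref{opt}]
The constant control $\Pe$ is feasible, because $\bv(\Pe)=\ve$. The set $\Uad$ is bounded, closed and convex in $H^2$, so some minimizing sequence $(\Phi_n)$ converges weakly in $H^2$ to a control $\Phi^\ast\in\Uad$. By compact embedding it converges strongly in $L^2$, and \eqref{lip} gives $\|\bv(\Phi_n)-\bv(\Phi^\ast)\|_T\to0$. Since $\mathbb K$ is closed and $\bv(\Phi^\ast)$ is continuous, $\Phi^\ast$ is feasible. The first term of $J$ converges along the sequence, and the second is weakly lower semicontinuous. Hence $\Phi^\ast$ is a minimizer.
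\end{proof}

\end{document}
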